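\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\T}{^{\top}}
\newcommand{\Ne}{\mathcal N_e}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Distributed Line Search without Consensus for Network Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate Newton directions for network flow problems can be computed from neighborhood information, but existing line searches make the whole network agree on a stepsize. This paper gives a backtracking line search with no agreement step. Every edge selects its own stepsize, and the resulting update satisfies the global Armijo inequality at every iteration. An edge selects unit stepsize once the gradient is small in its own neighborhood. For fixed edge curvatures the unit stepsize region has radius of order $M^{-1/2}$, where $M$ bounds the inverse Hessian, in place of the order $M^{-3}$ stated by Zargham, Ribeiro and Jadbabaie. Even a centralized search cannot improve the exponent or the constant. Convergence is globally linear. With a Chebyshev-type direction, the guaranteed decrease matches, up to a constant factor, a limit that we prove for all local rules.
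\end{abstract}

\section{Introduction}

The dual of a network flow problem is a sum of terms that each involve two adjacent nodes. Its gradient and Hessian are therefore available locally, and so are polynomial approximations of the Newton direction, such as the Accelerated Dual Descent (ADD) directions of \cite{add}. The stepsize is harder to localize, because it is meant to control the sum of all the terms. Distributed Newton methods obtain it from network-wide sums, maxima or flooding \cite{add,wei,dan,dinas}.

Zargham, Ribeiro and Jadbabaie \cite{zrj} proposed to let each node backtrack on a local Armijo rule, and then to use the smallest stepsize found in the network. Their main theorem states that, for the $N$-hop direction ADD-$N$, unit stepsize is selected when the dual gradient satisfies
\begin{equation}\label{old}
\|g\|\le \frac{3m}{LM^3}\left(1-\bar\rho^{N+1}-2\sigma\right).
\end{equation}
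Here $L$ is a Lipschitz constant of the Hessian, $M$ bounds its inverse, $m\le M$ bounds the approximate inverse from below, $\bar\rho$ is a connectivity coefficient and $\sigma$ is the Armijo parameter. A second theorem states strict decrease away from the optimum. Computing the smallest stepsize takes a number of rounds proportional to the diameter, and the region \eqref{old} shrinks quickly as connectivity degrades. Moreover, the local rule of \cite{zrj} can reject unit stepsize arbitrarily close to the optimum, so the theorem needs a different rule (Section III).

Recent adaptive first order methods for consensus optimization also coordinate their stepsizes, either through a global minimum \cite{ksg} or through repeated minima over neighbors \cite{cks1,cks2}. The latter need only local messages, and their analysis shows that the stepsizes eventually become equal. We know of no earlier line search for Newton-type directions that guarantees descent at every iteration, and unit steps near the optimum, using information from a bounded distance.

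Several of our ingredients are known. Replacing the Hessian by an upper bound to force descent goes back at least to \cite{bl}, and \cite{zo} takes such a bound over a trust interval. Structured trust regions \cite{cgst} keep one radius per term of the objective, with a global acceptance test. Electrical arguments \cite{ds} are applied to locality in network flows in \cite{rt}. Chebyshev acceleration of communication is used in \cite{scaman}, and polynomial estimates like ours occur in multigrid smoothing \cite{lottes}. What we add is a local bound on the displacement across an edge that holds \emph{whatever stepsizes the other edges choose}. This bound decouples the searches.

We work with the flow problem of \cite{zrj} and with a class of directions that contains ADD-$N$ (Section II). Stepsizes are attached to edges and enter through the weights of the Hessian (Section III). We prove two properties. (i) An edge selects unit stepsize when a local Newton decrement is small. For odd $N$ this holds for all $\sigma<1/2$, and the search uses no global constant (Section IV-A). (ii) Each iteration removes a fixed fraction of the optimality gap. For an accelerated direction this fraction is of order $\min\{1,N^2\gamma\}/\kappa$, where $\gamma$ is a spectral gap and $\kappa$ is at most the largest condition number of a single edge (Section IV-B). Worst-case examples show that both results are sharp, and that no common stepsize achieves (ii) (Section V).

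\section{Network Optimization}

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected directed graph with $n\ge2$ nodes, no loops and at most one edge between any two nodes. Hops and messages ignore orientation. Components of vectors are written as superscripts. The incidence matrix $A$ has one column $a_e$ for each edge $e=(i,j)$, with $a_e\T\lambda=\lambda^i-\lambda^j$. Given rates $b$ with $\one\T b=0$, the problem is
\begin{equation}\label{primal}
\text{minimize }\sum_e\phi_e(x^e)\quad\text{subject to } Ax=b.
\end{equation}
Each cost $\phi_e$ is known to the endpoints of $e$. It is twice continuously differentiable, $\phi_e''>0$, and $\phi_e'$ maps $\mathbb R$ onto $\mathbb R$.

\subsection{Dual Formulation}

The conjugate $\psi_e(y)=\sup_x\{yx-\phi_e(x)\}$ has the same three properties. The dual problem is to minimize
\[
q(\lambda)=\sum_e\psi_e(a_e\T\lambda)-b\T\lambda .
\]
This function is invariant along $\one$, and it is strictly convex and coercive on $\one^\perp$. Its minimum is denoted by $q^*$. At a given $\lambda$ write $y_e=a_e\T\lambda$ and $w_e=\psi_e''(y_e)$. The gradient and Hessian are
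\[
g=\sum_e\psi_e'(y_e)a_e-b,\qquad H=\sum_e w_ea_ea_e\T .
\]
Thus $g\perp\one$ and $H$ is a weighted Laplacian. With the remainders $R_e(t)=\psi_e(y_e+t)-\psi_e(y_e)-\psi_e'(y_e)t$ we have the identity
\begin{equation}\label{expand}
q(\lambda+u)=q(\lambda)+g\T u+\sum_eR_e(a_e\T u).
\end{equation}

\subsection{Accelerated Dual Descent}

Let $D=\diag H$ be the diagonal part of $H$. A polynomial $p$ of degree $N$ defines a direction
\begin{equation}\label{dir}
d=-p(D^{-1}H)D^{-1}g,
\end{equation}
which takes $N$ exchanges between neighbors to compute. Let $\bar s\in[1,2]$ bound the eigenvalues of $D^{-1}H$ at the iterates. The value $\bar s=2$ is always valid, since every Laplacian $X$ satisfies $X\preceq2\diag X$. We require constants $\chi\in[1,2)$, $\omega\ge1$ and $\epsilon>0$ such that
\begin{equation}\label{filter}
\frac1{\omega s+\epsilon}\le p(s)\le\min\Big\{\frac\chi s,\frac1\epsilon\Big\},\qquad 0<s\le\bar s.
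\end{equation}

The ADD-$N$ direction corresponds to $p(s)=\sum_{k=0}^N(1-s)^k$. When using it we assume, as in \cite{add,zrj}, that the second largest eigenvalue modulus of $I-D^{-1}H$ is at most $\bar\rho<1$. Then $\bar s=1+\bar\rho$ is valid.

We also use the \emph{Fej\'er direction}. With $K=N+2$ and the Chebyshev polynomial $C_K(\cos x)=\cos Kx$, it is given by
\[
p(s)=\frac{1-r(s)}s,\qquad r(s)=\frac{1-C_K(1-s)}{K^2s}.
\]

\begin{lemma}\label{lem:poly}
ADD-$N$ satisfies \eqref{filter} with $\epsilon=1/(N+1)$ and
\[
(\chi,\omega)=\begin{cases}\big(1,\ (1-\bar\rho^{N+1})^{-1}\big)&N\text{ odd},\\ \big(1+\bar\rho^{N+1},\ 1\big)&N\text{ even}.\end{cases}
\]
The Fej\'er direction satisfies \eqref{filter} with $\bar s=2$, $\chi=\omega=1$ and $\epsilon=6/((N+1)(N+3))$.
\end{lemma}
\begin{proof}
For ADD-$N$ we have $p\le N+1$ and $sp(s)=1-(1-s)^{N+1}$. On $[0,1]$ use $0\le(1-s)^{N+1}\le1/(1+(N+1)s)$. On $[1,1+\bar\rho]$ the number $(1-s)^{N+1}$ has modulus at most $\bar\rho^{N+1}$, and it is nonnegative for odd $N$ and nonpositive for even $N$.

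For the Fej\'er direction put $s=2\sin^2x$ with $0<x\le\pi/2$. Then
\[
r=\frac{\sin^2Kx}{K^2\sin^2x}=\sum_{|k|<K}\frac{K-|k|}{K^2}\cos2kx .
\]
Since $r\ge0$ we have $sp\le1$. Since $|\sin kx|\le|k|\sin x$,
\[
p=\sum_{|k|<K}\frac{K-|k|}{K^2}\,\frac{\sin^2kx}{\sin^2x}\le\frac{K^2-1}6=\frac1\epsilon .
\]
The bound $p\ge1/(s+\epsilon)$ is clear where $r=0$. Elsewhere it is equivalent to
\[
K^2\csc^2Kx-\csc^2x\ge(K^2-1)/3 .
\]
For $x<\pi/K$ this follows termwise from the series $\csc^2z=z^{-2}+\frac13+\frac{z^2}{15}+\cdots$, which has positive coefficients and converges for $0<|z|<\pi$. For $x\ge\pi/K$ we have $\sin x\ge2/K$, so the left side is at least $3K^2/4$.
\end{proof}

\section{Distributed Backtracking Line Search}

A step $u$ satisfies the Armijo rule with parameter $\sigma$ if
\begin{equation}\label{armijo}
q(\lambda+u)\le q(\lambda)+\sigma g\T u .
\end{equation}
A centralized search tries $u=\alpha d$ for $\alpha=1,\beta,\beta^2,\dots$ until \eqref{armijo} holds \cite[Section 9.2]{bv}. The search in \cite{zrj} splits $q=\sum_iq_i$ and has node $i$ test
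\begin{equation}\label{oldrule}
q_i(\lambda+\alpha d)\le q_i(\lambda)+\sigma\alpha\sum\nolimits_j d^jg^j,
\end{equation}
where $j$ ranges over the nodes within $N$ hops of $i$.

Rule \eqref{oldrule} counts each product $d^jg^j$ several times. Take the complete graph on five nodes, $\phi_e(x)=x^2/2$, $N=1$ and $\sigma=1/3$. Then $\bar\rho=1/4$, and \eqref{old} holds for all small $g\ne0$. If all five nodes accepted some $\alpha>0$, summing would give
\[
q(\lambda+\alpha d)-q(\lambda)\le\tfrac53\alpha g\T d<\alpha g\T d,
\]
contrary to convexity. Hence \cite[Theorem 1]{zrj} fails as stated, for any splitting of $q$.\footnote{The functions $q_i$ printed in \cite{zrj} sum to $-q$. With that sign, acceptance of $\alpha=1$ would force $q$ to increase, whereas the unit step decreases $q$ in this example.} We use no result of \cite{zrj} below.

Multiplying a Newton step by $\alpha$ is the same as dividing every weight $w_e$ by $\alpha$. The second operation still makes sense when each edge has its own stepsize $\alpha_e\in(0,1]$. Define
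\begin{gather}
\hat w_e=w_e/\alpha_e,\qquad \hat H=\sum_e\hat w_ea_ea_e\T,\nonumber\\
\hat D=D+2\diag(\hat H-H),\nonumber\\
\hat Q=p(\hat D^{-1}\hat H)\hat D^{-1},\qquad u=-\hat Qg.\label{step}
\end{gather}
If every $\alpha_e$ equals one, then $u=d$.

An edge must choose $\alpha_e$ before it knows its displacement $a_e\T u$, which depends on the choices of other edges. It therefore works with a bound. Let $\Ne$ be the set of nodes within $N$ hops of an endpoint of $e$, and let $V_e$ be the space of vectors supported on $\Ne$. The \emph{local Newton decrement} and \emph{local conductance} are
\begin{align*}
\nu_e&=\max\{g\T v:\ v\in V_e,\ v\T Hv\le1\},\\
c_e&=\min\{v\T Hv:\ v\in V_e,\ a_e\T v=1\}\ \ge w_e .
\end{align*}
They involve only the entries of $g$ and $H$ indexed by $\Ne$. The \emph{reach} $T_e(\alpha)$ is the smallest of the numbers
\begin{gather}
\chi\nu_e\,\big(c_e+w_e/\alpha-w_e\big)^{-1/2},\label{Ta}\\
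\Big(\frac{\chi\alpha}{\epsilon w_e}\sum_{j\in\Ne}\frac{(g^j)^2}{D_{jj}}\Big)^{1/2},\label{Tb}\\
\frac{\alpha}{w_e}\sum_{j\in\Ne}|g^j|\qquad\text{(for ADD-$N$ only)}.\label{Tc}
\end{gather}
It is nondecreasing in $\alpha$. Our local Armijo rule is
\begin{equation}\label{local}
R_e(t)\le\frac{1-\sigma}\chi\,\frac{w_e}\alpha\,t^2\quad\text{for all }|t|\le T_e(\alpha).
\end{equation}

\begin{algorithm}\label{alg}
Fix $\beta\in(0,1)$ and $\sigma\in(0,1-\chi/2)$. Given $\lambda$, all edges execute in parallel:
\begin{itemize}
\item[] Initialize $\alpha_e=1$
\item[] \textbf{while} \eqref{local} fails for $\alpha=\alpha_e$
\item[] \qquad $\alpha_e=\beta\alpha_e$
\item[] \textbf{end}
\end{itemize}
The nodes then compute $u$ from \eqref{step} and move to $\lambda+u$.
\end{algorithm}

An iteration takes $2N+2$ rounds: one to exchange $\lambda$, $N+1$ to collect the data on $\Ne$, and $N$ to compute $u$. Backtracking needs no communication, because \eqref{local} concerns a scalar function known to the edge. Section IV-C replaces \eqref{local} by finitely many function evaluations.

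Messages can also be reduced to single numbers. To do so, use \eqref{Tb} alone and replace the sum by $|\Ne|$ times its largest term. The sizes $|\Ne|$ are computed once, and maxima propagate by scalar messages. Lemmas \ref{lem:reach} and \ref{lem:armijo} and Theorem \ref{thm:dec} hold for this larger reach with the same proofs. Condition (ii) of Theorem \ref{thm:unit} applies after the same replacement.

\section{Analysis}

We show that Algorithm \ref{alg} selects unit stepsizes near the optimum and decreases the objective everywhere else. Put
\[
\theta=2-2\sigma-\chi>0,\quad\text{so that}\quad\frac{1-\sigma}\chi=\frac12+\frac\theta{2\chi}.
\]
For the Fej\'er direction and for ADD-$N$ with odd $N$, $\theta=1-2\sigma$. For even $N$, $\theta$ is the last factor in \eqref{old}.

Let $S=\{\lambda:q(\lambda)\le q(\lambda_0)\}$, where $\lambda_0$ is the initial point. Let $\ell_e$ bound $\psi_e''(y_e+t)$ for all $\lambda\in S$ and $|t|\le T_e(1)$. A finite bound exists, because $S$ is compact modulo $\one$ and \eqref{Tb} is continuous in $\lambda$. The algorithm does not use $\ell_e$.

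We start with two lemmas that hold for arbitrary stepsizes.

\begin{lemma}\label{lem:mat}
For all stepsizes in $(0,1]$, the matrix $\hat Q$ is symmetric and
\[
\hat Q\hat H\hat Q\preceq\chi\hat Q,\quad \hat Q\hat D\hat Q\preceq\epsilon^{-1}\hat Q,\quad \hat Q\succeq(\omega\hat H+\epsilon\hat D)^{-1}.
\]
\end{lemma}
\begin{proof}
The matrix $\hat H-H$ is a Laplacian, so $\hat H-H\preceq\hat D-D$. Adding $H\preceq\bar sD$ gives $\hat H\preceq\bar s\hat D$. Hence $Z=\hat D^{-1/2}\hat H\hat D^{-1/2}$ has its spectrum in $[0,\bar s]$. Since $\hat Q=\hat D^{-1/2}p(Z)\hat D^{-1/2}$, the claims follow by applying \eqref{filter} to each eigenvalue of $Z$, with continuity at $s=0$.
\end{proof}

\begin{lemma}\label{lem:reach}
For all stepsizes in $(0,1]$ and every edge $e$, the step \eqref{step} satisfies $|a_e\T u|\le T_e(\alpha_e)$.
\end{lemma}
\begin{proof}
Let $v=\hat Qa_e$. Then $a_e\T u=-g\T v$, and $v\in V_e$ because $p$ has degree $N$. Put $\hat c=c_e+\hat w_e-w_e\ge\hat w_e$. From $\hat H\succeq H+(\hat w_e-w_e)a_ea_e\T$ and Lemma \ref{lem:mat},
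\[
\hat c\,(a_e\T v)^2\le v\T\hat Hv\le\chi\,a_e\T v .
\]
Thus $a_e\T v\le\chi/\hat c$ and $v\T Hv\le v\T\hat Hv\le\chi^2/\hat c$. The definition of $\nu_e$ gives the bound \eqref{Ta}.

Lemma \ref{lem:mat} also gives $v\T Dv\le v\T\hat Dv\le a_e\T v/\epsilon\le\chi/(\epsilon\hat w_e)$. The bound \eqref{Tb} follows by the Cauchy--Schwarz inequality.

For ADD-$N$, let $e=(i,j)$ and solve $\hat Hz=a_e$. At every node other than $i$ and $j$, the value of $z$ is a weighted average of its neighboring values. By the maximum principle all entries of $z$ lie between $z^j$ and $z^i$. Furthermore $\hat w_e(z^i-z^j)^2\le z\T\hat Hz=z^i-z^j$, so this interval has length at most $1/\hat w_e$. The matrix $P=I-\hat D^{-1}\hat H$ is row stochastic, and
\[
v=\sum_{k=0}^NP^k(I-P)z=z-P^{N+1}z .
\]
The entries of $P^{N+1}z$ lie in the same interval. Therefore $\|v\|_\infty\le1/\hat w_e$, which gives \eqref{Tc}.
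\end{proof}

Whatever the other edges decide, the displacement thus falls in the interval that edge $e$ has examined. This lets us add up the local rules.

\begin{lemma}\label{lem:armijo}
For $\lambda\in S$, Algorithm \ref{alg} terminates with $\hat w_e\le\ell_e/\beta$ for all $e$, and its step satisfies \eqref{armijo}. In particular all iterates lie in $S$.
\end{lemma}
\begin{proof}
On every tested interval $R_e(t)\le\ell_et^2/2$. Hence \eqref{local} holds as soon as $w_e/\alpha\ge\ell_e$. Together with $w_e\le\ell_e$ this proves the first claim. Lemma \ref{lem:reach}, rule \eqref{local} and Lemma \ref{lem:mat} give
\begin{equation}\label{sum}
\sum_eR_e(a_e\T u)\le\frac{1-\sigma}\chi\,u\T\hat Hu\le-(1-\sigma)g\T u .
\end{equation}
Substitute this into \eqref{expand}, and note that $g\T u=-g\T\hat Qg\le0$.
\end{proof}

\subsection{Unit Stepsize Phase}

The following assumption is Assumption 1 of \cite{zrj}. We need it only to quantify the unit stepsize region.

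\begin{assumption}\label{ass}
For all $\lambda,\bar\lambda$ we have $\|H(\lambda)-H(\bar\lambda)\|\le L\|\lambda-\bar\lambda\|$ and $\|H(\lambda)^\dagger\|\le M$.
\end{assumption}

Let $L_e$ be the least Lipschitz constant of $\psi_e''$. Moving $\lambda$ by $ta_e/2$ changes $y_e$ by $t$, and $-w_e$ is an entry of $H$. Hence $L_e\le L/\sqrt2$. A bound with $L_e=0$ in the denominator is read as $+\infty$.

\begin{theorem}\label{thm:unit}
Algorithm \ref{alg} selects $\alpha_e=1$ if any one of the following conditions holds:
\begin{align*}
\text{(i)}\quad&\nu_e\le\frac{3\theta\,w_e\sqrt{c_e}}{\chi^2L_e};\\
\text{(ii)}\quad&\sum_{j\in\Ne}\frac{(g^j)^2}{D_{jj}}\le\frac{9\theta^2\epsilon\,w_e^3}{\chi^3L_e^2};\\
\text{(iii)}\quad&\sum_{j\in\Ne}|g^j|\le\frac{3\theta\,w_e^2}{\chi L_e}\quad\text{and $d$ is ADD-$N$}.
\end{align*}
In particular every edge selects unit stepsize, and $u=d$, if
\begin{equation}\label{new}
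\|g\|\le\frac{3\theta}{\chi^2\sqrt M}\,\min_e\frac{w_e^{3/2}}{L_e}.
\end{equation}
\end{theorem}
\begin{proof}
Integrating $\psi_e''(y_e+t)\le w_e+L_e|t|$ twice gives
\begin{equation}\label{cubic}
R_e(t)\le\Big(\frac{w_e}2+\frac{L_e|t|}6\Big)t^2 .
\end{equation}
So \eqref{local} holds at $\alpha=1$ whenever $L_eT_e(1)\le3\theta w_e/\chi$. Substituting \eqref{Ta}, \eqref{Tb} and \eqref{Tc} gives (i), (ii) and (iii). Since $g\perp\one$,
\[
\nu_e\le(g\T H^\dagger g)^{1/2}\le\sqrt M\|g\| .
\]
As $c_e\ge w_e$, condition \eqref{new} implies (i) for every edge.
\end{proof}

Conditions (i)--(iii) place no restriction on the gradient outside $\Ne$. Condition (i) is a local counterpart of the decrement condition for centralized Newton methods \cite[Section 9.6]{bv}.

For odd $N$ the factor $1-\bar\rho^{N+1}-2\sigma$ of \eqref{old} becomes $1-2\sigma$. With $w=\min_ew_e$, the radius \eqref{new} is then at least $\sqrt2\,(wM)^{3/2}M/m$ times the radius \eqref{old}. As an example, take odd cycles with a fixed nonquadratic cost whose curvature lies between two positive constants, so that $M$ is of order $n^2$. The radius \eqref{old} is $O(n^{-6})$, and the radius $1/(2LM^2)$ obtained with consensus in \cite[Proposition 3]{add} is $O(n^{-4})$. Condition (iii) gives a radius of order $\min\{n,2N+2\}^{-1/2}$.

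The bound \eqref{new} is weak when some edge has very small curvature. If the nodes know $M$, one more round removes this dependence. Define the excess
\[
\zeta_e=\sup_{0<|t|\le T_e(1)}\max\{0,\ R_e(t)/t^2-w_e/2\},
\]
with $\zeta_e=0$ if $T_e(1)=0$. Call node $i$ \emph{quiet} if $\sum_{e\ni i}\zeta_e\le\theta/(8\chi M)$.

\begin{proposition}\label{prop:weak}
Let edges with two quiet endpoints take $\alpha_e=1$, and let all other edges backtrack with parameter $\sigma+\theta/4$. Then Lemma \ref{lem:armijo} holds with parameter $\sigma$, and $u=d$ whenever $\|g\|\le\theta/(4\chi^2LM^2)$.
\end{proposition}
\begin{proof}
Let $X$ be the Laplacian with weights $\zeta_e$ on the edges with two quiet endpoints. Then $\|X\|\le\theta/(4\chi M)$ and $X\one=0$, so $X\preceq\frac\theta{4\chi}H\preceq\frac\theta{4\chi}\hat H$. Since $(1-\sigma-\theta/4)/\chi>1/2$, the bound on $\hat w_e$ is unchanged and
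\[
\sum_eR_e(a_e\T u)\le\frac{1-\sigma-\theta/4}\chi\,u\T\hat Hu+u\T Xu .
\]
This implies \eqref{sum}.

Next we show that $\sum_{e\ni i}L_e\le2L$. Regard the weight of each edge at $i$ as a function $w_e(y)$ of $y=\lambda^i-\lambda^j$. For $t>0$, let $U_e^+$ and $-U_e^-$ be the supremum and infimum over $y$ of $(w_e(y+t)-w_e(y))/t$. Both $U_e^\pm$ are nonnegative, since otherwise $w_e$ would take negative values. The arguments of the different edges at $i$ can be chosen independently. Moving $\lambda^i$ by $t$ and applying Assumption \ref{ass} to $H_{ii}$ therefore gives $\sum_{e\ni i}U_e^\pm\le L$. As $t\to0$ we have $\max\{U_e^+,U_e^-\}\to L_e$, which proves the claim.

Finally, $(a_e\T v)^2\le2M\,v\T Hv$ for all $v$, so $c_e\ge1/(2M)$ and $T_e(1)\le\sqrt2\chi M\|g\|$. By \eqref{cubic}, $\sum_{e\ni i}\zeta_e\le\sqrt2\chi LM\|g\|/3$. Under the stated bound on $\|g\|$ every node is quiet.
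\end{proof}

This variant attains the order $1/(LM^2)$ of the centralized analysis \cite[Section 9.5]{bv} under Assumption \ref{ass} alone. Up to an absolute constant, it removes the factor $m/M$ from \eqref{old} for every network.

\subsection{Strict Decrease Phase}

Let $H_\ell=\sum_e\ell_ea_ea_e\T$ and $D_\ell=\diag H_\ell$. Let $\gamma$ be the smallest nonzero eigenvalue of $D_\ell^{-1}H_\ell$, and let $\kappa$ satisfy $H_\ell\preceq\kappa H(\lambda)$ on $S$. A finite $\kappa$ exists by compactness. If $\psi_e''\ge\mu_e>0$, we may take $\kappa=\max_e\ell_e/\mu_e$, which compares each edge only with itself.

To compare with a common stepsize, define for $g\ne0$ the weighted harmonic mean $\bar\alpha=\sum_e\pi_e\big/\sum_e(\pi_e/\alpha_e)$, where for $e=(i,j)$
\[
\pi_e=w_e\big[\omega(d^i-d^j)^2+2\epsilon(d^i)^2+2\epsilon(d^j)^2\big].
\]

\begin{theorem}\label{thm:dec}
At every iterate $\lambda$ with $g\neq0$, the step of Algorithm \ref{alg} satisfies
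\begin{align}
q(\lambda+u)-q(\lambda)&\le\frac{\sigma\bar\alpha}{\omega\chi+2}\,g\T d,\label{harm}\\
q(\lambda+u)-q(\lambda)&\le-\frac{\sigma\beta\|g\|^2}{2(\omega+\epsilon)\|D_\ell\|},\label{strict}\\
\frac{q(\lambda+u)-q^*}{q(\lambda)-q^*}&\le1-\frac{2\sigma\beta}{\kappa(\omega+2\epsilon/\gamma)}.\label{rate}
\end{align}
After finitely many iterations all stepsizes remain equal to one.
\end{theorem}
\begin{proof}
Put $G=\omega\hat H+\epsilon\hat D$. By Lemmas \ref{lem:mat} and \ref{lem:armijo}, the objective decreases by at least $\sigma g\T G^{-1}g$.

Since $\hat D\preceq2\diag\hat H$, we have $d\T Gd\le\sum_e\pi_e/\alpha_e$. Lemma \ref{lem:mat} with unit stepsizes gives
\[
\sum_e\pi_e=\omega\,d\T Hd+2\epsilon\,d\T Dd\le(\omega\chi+2)|g\T d| .
\]
Now \eqref{harm} follows from $g\T G^{-1}g\ge(g\T d)^2/d\T Gd$.

The bound $\hat w_e\le\ell_e/\beta$ gives
\[
\beta G\preceq\omega H_\ell+2\epsilon D_\ell\preceq2(\omega+\epsilon)D_\ell,
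\]
and hence \eqref{strict}. The vector $D_\ell^{-1/2}g$ is orthogonal to the kernel of $D_\ell^{-1/2}H_\ell D_\ell^{-1/2}$. Every nonzero eigenvalue $s$ of this matrix satisfies $\omega s+2\epsilon\le(\omega+2\epsilon/\gamma)s$. Therefore
\[
g\T G^{-1}g\ge\frac{\beta}{\omega+2\epsilon/\gamma}\,g\T H_\ell^\dagger g .
\]
The segment from $\lambda$ to a minimizer $\lambda+v$ lies in $S$, so
\[
q(\lambda)-q^*\le-g\T v-\frac{v\T H_\ell v}{2\kappa}\le\frac\kappa2\,g\T H_\ell^\dagger g .
\]
The last two displays prove \eqref{rate}.

It follows that $g\to0$ along the iterates, so $T_e(1)\to0$. On compact sets $\psi_e''$ is uniformly continuous and bounded away from zero. Eventually $\psi_e''\le(1+\theta/\chi)w_e$ on the tested interval, and \eqref{local} holds at $\alpha=1$.
\end{proof}

By \eqref{harm}, the guaranteed progress depends on an average of the stepsizes, where \cite{zrj} uses their minimum. If $H\preceq I/m$ everywhere, as used in \cite[Lemma 2]{zrj}, then $\ell_e=\sup\psi_e''$ gives $\|D_\ell\|\le1/m$. For $\|g\|\ge\eta$, inequality \eqref{strict} then guarantees a decrease of $\sigma\beta m\eta^2/(2\omega+2\epsilon)$. The decrease stated in \cite[Theorem 2]{zrj} carries the further factors $m^2/M^2$ and $N$. The first is now removed. The second cannot hold for all $N$, because $q$ is bounded below.

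For the Fej\'er direction, \eqref{rate} says that each iteration removes at least the fraction
\begin{equation}\label{fejrate}
\frac{2\sigma\beta}{13\,\kappa}\min\{1,(N+1)^2\gamma\}
\end{equation}
of the gap. Every choice of $N$ converges. If $N+1$ is of order $\gamma^{-1/2}$, reducing the gap by a factor $\delta$ takes $O(\kappa\log\frac1\delta)$ iterations and $O(\kappa\gamma^{-1/2}\log\frac1\delta)$ rounds of scalar messages.

\subsection{Finitely Many Function Evaluations}

Rule \eqref{local} involves a whole interval, but convexity lets us sample it. Fix $\sigma<\sigma_1<\sigma_2<1-\chi/2$ and put $\xi=(1-\sigma_2)/(1-\sigma_1)$. The \emph{sampled rule with tolerance $\tau>0$} checks the inequality in \eqref{local}, with $\sigma_2$ in place of $\sigma$, at the points $t=\pm\xi^kT_e(\alpha)$, $k=0,1,\dots$. It stops after the first pair with $w_et^2/\alpha\le\tau$.

The tolerances are chosen locally. Let $k_i$ be the number of edges $e$ with $i\in\Ne$. A node with $g^i\ne0$ finds the first $\alpha^{(i)}$ in $1,\beta,\beta^2,\dots$ at which all its edges pass the sampled rule with tolerance
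\[
\tau_i=\frac{(\sigma_1-\sigma)\,\alpha^{(i)}(g^i)^2}{2(2\omega+\epsilon)\,k_iD_{ii}} .
\]
Other nodes set $\tau_i=0$. Each edge then backtracks on the sampled rule with tolerance $\tau_e=\max_{i\in\Ne}\tau_i$. If $\tau_e=0$, then $T_e=0$ and the edge takes $\alpha_e=1$. This costs $N+1$ more rounds. It also uses $\omega$, which is one for the Fej\'er direction and depends on $\bar\rho$ for odd ADD-$N$.

\begin{proposition}
For the sampled search, Lemma \ref{lem:armijo} and Theorem \ref{thm:dec} hold unchanged, and Theorem \ref{thm:unit} holds with $\sigma_2$ in place of $\sigma$.
\end{proposition}
\begin{proof}
The sampled rule is implied by \eqref{local} with parameter $\sigma_2$. This gives termination, the bound on $\hat w_e$ and the claims on unit stepsizes. It remains to prove \eqref{armijo}.

On each side of zero, $R_e(t)/|t|$ is nondecreasing in $|t|$. For an accepted stepsize, the checked inequality therefore loses at most a factor $1/\xi$ between consecutive samples, and $R_e\le\tau_e$ between the innermost pair. Thus
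\[
R_e(t)\le\frac{1-\sigma_1}\chi\hat w_et^2+\tau_e,\qquad|t|\le T_e(\alpha_e).
\]
As in Lemma \ref{lem:armijo}, $q(\lambda+u)\le q(\lambda)+\sigma_1g\T u+\sum_e\tau_e$.

A larger tolerance only removes samples. Hence $\alpha_e\ge\alpha^{(i)}$ for every edge at a node with $g^i\ne0$, and so $\hat D_{ii}\le2D_{ii}/\alpha^{(i)}$. Lemma \ref{lem:mat} and $\hat H\preceq2\hat D$ give $\hat Q\succeq\hat D^{-1}/(2\omega+\epsilon)$. Therefore
\[
\sum_e\tau_e\le\sum_ik_i\tau_i\le\frac{\sigma_1-\sigma}{2\omega+\epsilon}\,g\T\hat D^{-1}g\le(\sigma_1-\sigma)|g\T u|,
\]
which proves \eqref{armijo}.
\end{proof}

\section{Worst-Case Examples}

Three examples test the bounds of Section IV. In each we start at $\lambda=0$ and specify the costs through $\psi_e''$, with $\psi_e(0)=\psi_e'(0)=0$.

\emph{The unit stepsize region.} Join two complete graphs on $h\ge3$ nodes by one edge. Let $\psi_e''(y)=1+\min\{|y|,10\}$ on this bridge and $\psi_e''=1$ elsewhere. For $\chi=1$, condition \eqref{new} reads $\sqrt M\|g\|\le3(1-2\sigma)$. The nonzero eigenvalues of $H(0)$ are $h$ and the roots of $s^2-(h+2)s+2$. Since $H(\lambda)\succeq H(0)$, we may take $M=(h+2)/2$.

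Put $F=3(1-2\sigma)(1+3/h)$, and let $b^i=F/h$ on one half and $b^i=-F/h$ on the other. The Newton step $d$ has displacement $F$ across the bridge, $F/h$ across the $2(h-1)$ edges adjacent to it, and zero elsewhere. Hence $|g\T d|\le F^2(1+2/h)$ and
\[
q(d)-q(0)-\sigma g\T d=F^3/6-(\tfrac12-\sigma)|g\T d|>0 .
\]
Both of our directions tend to the Newton step modulo $\one$ as $N\to\infty$. For large $N$ their unit steps therefore violate the centralized rule \eqref{armijo}. Yet $\sqrt M\|g\|=F\sqrt{1+2/h}$ tends to $3(1-2\sigma)$ as $h\to\infty$. So for $\chi=1$, neither the constant nor the power of $M$ in \eqref{new} can be improved uniformly in $N$.

\emph{A common stepsize.} Take a path with two edges and $b=A(\kappa^{-1/2},1)\T$. Let $1\le\psi_e''\le\kappa$, with $(\psi_1'',\psi_2'')=(1,\kappa)$ at zero and $(\psi_1'',\psi_2'')=(\kappa,1)$ outside $[-\tau,\tau]$. The nonzero eigenvalues of $D^{-1}H$ are $1$ and $2$, and both are roots of $r$ when $N=2$. The Fej\'er direction is then the Newton direction, with edge displacements $(\kappa^{-1/2},\kappa^{-1})$.

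As $\tau\to0$, the objective converges locally uniformly to $\kappa y_1^2/2+y_2^2/2-\kappa^{-1/2}y_1-y_2$, and it stays uniformly strongly convex in $(y_1,y_2)$. The limit has minimum below $-1/2$. Along the Newton direction it equals $-2\alpha/\kappa+\alpha^2(1+\kappa^{-2})/2$, whose minimum exceeds $-2/\kappa^2$. For small $\tau$, even an exact centralized line search thus removes at most the fraction $4/\kappa^2$ of the gap. By \eqref{rate} with $\gamma=1$ and $\epsilon=2/5$, Algorithm \ref{alg} removes at least $\sigma\beta/\kappa$.

\emph{Arbitrary local rules.} Say that a deterministic update rule has \emph{radius $R$} if the new value of $\lambda^i$ depends on $(\lambda^j,b^j)$ only for nodes $j$ within $R$ hops of $i$. It may depend arbitrarily on $i$, the graph and all the costs. Algorithm \ref{alg} has radius $2N+2$. The next proof uses the standard device of instances that look alike locally \cite{linial}.

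\begin{theorem}\label{thm:low}
Let $\kappa\ge1$ and $n\ge64(2R+1)$. There is a cost with $1\le\psi''\le\kappa$ such that the following holds on the cycle of length $n$ with this cost on every edge. For every rule of radius $R$ that never increases $q$, there is $b\ne0$ for which the step from $\lambda=0$ removes at most the fraction
\[
800\,(R+1)^2\gamma/\kappa,\qquad\gamma=1-\cos(2\pi/n),
\]
of the gap $q(0)-q^*$.
\end{theorem}
\begin{proof}
Let $\psi''$ be even, equal to $\kappa$ on $[0,1]$, affine on $[1,2]$ and equal to $1$ beyond. Then
\begin{equation}\label{psib}
\kappa(|t|-\tfrac12)\le\psi(t)\le\tfrac12t^2+2\kappa|t| .
\end{equation}
Label the nodes by the integers modulo $n$, and let $u(b)$ be the step of the rule. Since $q$ does not increase, $u(0)$ is a constant vector. Subtracting it from all outputs, we may assume $u(0)=0$. Put $\varrho=\kappa/(4R+2)$.

We first show that $\|b\|_\infty\le\varrho$ implies $\|u(b)\|_\infty\le2(R+1)$. Fix $i$. Let $\tilde b$ agree with $b$ on $i-R,\dots,i+R$, take the balancing value at $i+R+1$, and vanish elsewhere. Then $\tilde b=Af$ for a flow with $\|f\|_\infty\le\kappa/2$. The step $\tilde u=u(\tilde b)$ agrees with $u(b)$ at $i$ and vanishes outside $4R+2$ consecutive nodes. So $y=A\T\tilde u$ has at most $4R+3$ nonzero entries. Since $q$ does not increase for $\tilde b$, \eqref{psib} gives
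\[
\kappa\|y\|_1-\tfrac\kappa2(4R+3)\le\sum_e\psi(y_e)\le f\T y\le\tfrac\kappa2\|y\|_1 .
\]
Hence $|\tilde u^i|\le\|y\|_1/2\le2(R+1)$.

Now let $h=\lfloor n/4\rfloor\ge16(2R+1)$. Define $z^j=h-|j-h|$ for $0\le j<2h$, $z^j=-z^{j-2h}$ for $2h\le j<4h$, and $z^j=0$ at the remaining nodes. Take $b=\varrho\,\mathrm{sign}(z)$. The rule decreases $q$ by at most $b\T u(b)\le8h\varrho(R+1)$.

On the other hand, $b\T z=2\varrho h^2$, and $A\T z$ has $4h$ nonzero entries, all equal to $\pm1$. For $t=\varrho h/4\ge2\kappa$, \eqref{psib} gives $\psi(t)\le\frac32t^2$. Therefore
\[
q(0)-q^*\ge-q(tz)\ge2\varrho h^2t-6ht^2=\varrho^2h^3/8 .
\]
The fraction removed is at most
\[
\frac{64(R+1)}{\varrho h^2}\le\frac{256(R+1)^2}{\kappa h^2}.
\]
Finally $\gamma\ge8/n^2\ge8/(25h^2)$.
\end{proof}

The numbers $\kappa$ and $\gamma$ here are those of Theorem \ref{thm:dec} with $\ell_e=\kappa$. Taking $R=2N+2$ shows that \eqref{fejrate} has the optimal joint dependence on $N$, $\gamma$ and $\kappa$ as long as $N$ is below a fixed multiple of $\gamma^{-1/2}$.

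\section{Conclusion}

A line search for network flows does not need agreement on a stepsize. Each edge can bound its displacement independently of the decisions of other edges, and backtracking against this bound enforces the global Armijo rule. The resulting search has a sharp unit stepsize region. With the Fej\'er direction, its guaranteed decrease is optimal in order among rules of the same radius on networks much larger than that radius.

These are worst-case guarantees. On a particular instance the search may damp a step that a centralized search would accept, and we have not measured this effect numerically. Theorem \ref{thm:low} concerns a single iteration, so it leaves room for methods that carry momentum between iterations to improve the dependence on $\kappa$.

\end{document}
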